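# Nearly Optimal Stationary Points of Nonconvex Variational Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of $\int_\Omega W(\nabla u)+G(x,u)\,dx$ over scalar functions of $n\ge2$ variables. Here $W$ is any continuously differentiable function with $p$-growth, $p\ge 2$, and $G(x,\cdot)$ is differentiable and semiconvex, with at most $p$-growth. Minimizers often fail to exist, and minimizing sequences then have no cluster points. We prove that every open set on which the relaxed problem has nonzero degree contains exact stationary points of the original problem. These points satisfy the Weierstrass condition up to any prescribed tolerance, and their values approach relaxed stationary values. In particular, if $G(x,\cdot)$ is convex, or if some relaxed minimizer is an isolated relaxed stationary point, then there is a minimizing sequence of exact stationary points. For convex $G(x,\cdot)$ and nondegenerate wells, these points can be taken to be strict weak local minimizers. The proof rests on a continuous selection theorem obtained from monotone approximating problems.

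**Keywords** optimality functions, stationary points, relaxation, maximal monotone graphs, convex integration

**Mathematics Subject Classification** 49J45 · 49J53 · 35J62 · 47H11

## 1 Introduction

Optimality functions measure the failure of stationarity. Polak's theory of consistent approximations [16] uses them to show that cluster points of nearly stationary sequences are stationary. Royset and Wets [17] develop this theory on metric spaces and also use it to establish the existence of (quasi-)stationary points. As they point out, their existence result [17, Theorem 5.3] needs a cluster point, which has to come from a separate argument.

In infinite dimensions this is a real obstacle. For a nonconvex variational integral, minimizing sequences typically develop ever finer oscillations. They converge weakly to minimizers of a relaxed problem [9], and those need be neither stationary nor nearly optimal for the original problem. Ekeland's principle [8] produces nearly optimal points that are *nearly* stationary. Exact stationarity is usually obtained from a compactness or monotonicity hypothesis; see [13], and [5] for a recent compactness condition in optimal control. This leaves a basic question open. When compactness fails, are there exact stationary points close, in position and in value, to what the approximations compute?

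In this paper, we answer the question for scalar integrals $\int_\Omega W(\nabla u)+G(x,u)\,dx$ in dimension $n\ge2$. We require only differentiability and growth conditions on $W$, while $G(x,\cdot)$ must also be semiconvex (Assumption 2.1). The main result, Theorem 5.1, shows that every open set on which the relaxed problem has nonzero degree contains exact stationary points with arbitrarily small Weierstrass excess. It has three consequences.

- If $G(x,\cdot)$ is convex, for instance linear, the infimum over the stationary points equals the infimum over all feasible points.
- Every local minimizer of the relaxed problem that is an isolated relaxed stationary point is a limit of exact stationary points, with convergence of the values.
- If $G(x,\cdot)$ is convex and the wells of $W$ are nondegenerate, there is a minimizing sequence of strict weak local minimizers.

The closest earlier work constructs solutions of nonmonotone equations by convex integration. Höllig [10] and Zhang [21] treat forward-backward diffusion in one space dimension. Kim and Yan [11] treat certain radial fluxes in all dimensions with smooth data, and Yan [19] works under a structural condition on the flux. Müller and Šverák [15] construct irregular stationary points for specially designed vectorial integrands. Attainment results for nonconvex integrals [6] require conditions on the integrand and the data. To our knowledge, the literature contains no result that controls the position and value of exact stationary points for a general $W$.

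Several of our tools are borrowed. Laminates and their realization by oscillating fields come from [18, 15, 12]. The Baire category method goes back to Cellina [4], and a version that is uniform in a parameter appears in [7]. Lemma 3.2 is the cone construction from Brehm's proof of the Kirszbraun theorem [3], written in Minty's coordinates [14]. The gluing of families in Section 4 follows Antosiewicz and Cellina [2]. We combine these tools through a pointwise inequality, Lemma 3.3. It allows the errors made by inserting oscillations to be corrected *exactly*, by solving a monotone problem, without the oscillations being undone. No regularity of the relaxed solution and no openness of a hull are needed.

Section 2 states the problem and its relaxation. Section 3 develops the finite-dimensional geometry. Section 4 introduces the approximating problems and proves the selection theorem. Section 5 contains the main theorem and its applications.

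## 2 Stationarity and Relaxation: Definitions and Examples

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set, with $n\ge2$. Let $2\le p<\infty$, $p'=p/(p-1)$, and $u_b\in W^{1,p}(\Omega)$. We consider the problem
$$\text{minimize } f(u):=\int_\Omega W(\nabla u)+G(x,u)\,dx\quad\text{subject to } u\in U:=u_b+W_0^{1,p}(\Omega).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. The following assumption is in force throughout.

**Assumption 2.1**

(i) $W\in C^1(\mathbb R^n)$, $W(\xi)\ge c|\xi|^p-C$, and $|\nabla W(\xi)|\le C(1+|\xi|^{p-1})$.

(ii) $G(x,s)$ is measurable in $x$ and $C^1$ in $s$, and $G(\cdot,0)$ is integrable. The derivative $g=\partial_sG$ satisfies $|g(x,s)|\le g_0(x)+C|s|^{p-1}$ with $g_0\in L^{p'}(\Omega)$.

(iii) For some $\lambda\ge1$, the functions $s\mapsto g(x,s)+(\lambda-1)s$ are nondecreasing.

We write $g(u)$ for $g(\cdot,u(\cdot))$, and $\|\cdot\|_*$ for the norm dual to $\|\nabla\cdot\|_p$ on $W_0^{1,p}(\Omega)$. The function $f$ is continuously differentiable. As in [17, Example 2.1], it has the optimality function
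$$\theta(u)=\inf_{y\in U}\Big\{\langle f'(u),y-u\rangle+\tfrac12\|\nabla(y-u)\|_p^2\Big\}=-\tfrac12\big\|-\operatorname{div}\nabla W(\nabla u)+g(u)\big\|_*^2 .$$
Let $W^*$ be the conjugate of $W$ and $W^{**}$ its convex envelope.

**Definition 2.1 (stationary points with small excess)** The Weierstrass excess at $\xi\in\mathbb R^n$ is
$$\mathcal E(\xi):=\sup_{\xi'}\big\{W(\xi)+\nabla W(\xi)\cdot(\xi'-\xi)-W(\xi')\big\}=W(\xi)+W^*(\nabla W(\xi))-\xi\cdot\nabla W(\xi).$$
For $\varepsilon\ge0$, we set $\mathcal S_\varepsilon:=\{u\in U:\ \theta(u)=0,\ \mathcal E(\nabla u)\le\varepsilon\text{ a.e.}\}$.

Every point of $\mathcal S_\varepsilon$ solves the Euler–Lagrange equation exactly. If $\mathcal E(\xi)\le\varepsilon$, the tangent plane at $\xi$, lowered by $\varepsilon$, lies below $W$ and hence below $W^{**}$. Integrating and using the equation, we obtain
$$\int_\Omega W(\nabla u)\le\int_\Omega W^{**}(\nabla y)+\int_\Omega g(u)(y-u)+\varepsilon|\Omega|\qquad\text{for } u\in\mathcal S_\varepsilon,\ y\in U.\tag{1}$$

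**Example 2.1 (two wells)** Let $p=2$ and $W(\xi)=W_1(\xi_1)+\xi_2^2+\dots+\xi_n^2$. Here $W_1$ is smooth, positive on $]-1,1[$, and equal to $(|t|-1)^2$ for $|t|\ge1/2$. Let $G(x,s)=\frac12(s-a(x))^2$ with $a\in L^2(\Omega)$. For $a=0$ and $u_b=0$, fine sawtooth functions show that $\inf_Uf=0$, and this value is not attained. Since $G(x,\cdot)$ is convex, (1) shows that any point of $\mathcal S_0$ would be a minimizer. Thus $\mathcal S_0$ can be empty.

The relaxed objective function is $\bar f(u):=\int_\Omega W^{**}(\nabla u)+G(x,u)\,dx$. For $v\in L^2(\Omega)$, let
$$T(v):=\operatorname*{argmin}_{u\in U}\Big\{\bar f(u)+\tfrac\lambda2\|u-v\|_2^2\Big\}.$$
The minimized function is coercive on $U$ and strongly convex in the $L^2$-norm. Hence $T:L^2(\Omega)\to L^2(\Omega)$ is well defined and Lipschitz continuous, and it maps bounded sets to relatively compact sets.

**Definition 2.2 (relaxed stationary points, essential sets)** A point $u\in U$ is relaxed stationary if $T(u)=u$ or, equivalently,
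$$\int_\Omega W^{**}(\nabla u)\le\int_\Omega W^{**}(\nabla y)+\int_\Omega g(u)(y-u)\quad\text{for all }y\in U.$$
A bounded open set $O\subset L^2(\Omega)$ is essential if its boundary contains no relaxed stationary point and the Leray–Schauder degree $\deg(I-T,O,0)$ is nonzero.

The limits of the sets $\mathcal S_\varepsilon$ are easy to describe.

**Proposition 2.1 (limits of points and values)** *Suppose that $\varepsilon^\nu\to0$ and that $u^\nu\in\mathcal S_{\varepsilon^\nu}$ is bounded in $L^2(\Omega)$. Then a subsequence converges, weakly in $W^{1,p}$ and strongly in $L^p$, to a relaxed stationary point $\bar u$. Along this subsequence, $f(u^\nu)\to\bar f(\bar u)$.*

*Proof.* Assumption 2.1(iii) gives $g(u)(u_b-u)\le g(u_b)(u_b-u)+(\lambda-1)|u-u_b|^2$. Thus (1) with $y=u_b$ bounds the sequence in $W^{1,p}$. Pass to a subsequence that converges to some $\bar u$ as stated. Then $g(u^\nu)\to g(\bar u)$ in $L^{p'}$. By weak lower semicontinuity and (1), every $y\in U$ satisfies
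$$\int W^{**}(\nabla\bar u)\le\liminf\int W(\nabla u^\nu)\le\limsup\int W(\nabla u^\nu)\le\int W^{**}(\nabla y)+\int g(\bar u)(y-\bar u).$$
So $\bar u$ is relaxed stationary. The choice $y=\bar u$ gives the convergence of the values. □

The difficulty is to show that $\mathcal S_\varepsilon$ has points in prescribed places. In Sections 3 and 4, we fix $\varepsilon\in\,]0,1]$.

## 3 Laminates and Monotone Laws

### 3.1 The Hull

We work with pairs $Z=(\xi,\sigma)\in\mathbb R^n\times\mathbb R^n$ and put
$$Q(Z):=\xi\cdot\sigma,\qquad N(Z):=|\xi|^p+|\sigma|^{p'},\qquad K:=\{(\xi,\nabla W(\xi)):\ \mathcal E(\xi)\le\varepsilon\}.$$
The set $K$ is closed. The next lemma is the only place where $\varepsilon>0$ is used.

**Lemma 3.1 (separation)** *For every $P\notin K$, there is $Y\in K$ with $Q(P-Y)<0$.*

*Proof.* Let $P=(\xi,\sigma)$. For $t>0$, let $\xi_t$ minimize $\xi'\mapsto W(\xi')-\sigma\cdot\xi'+\frac t2|\xi'-\xi|^2$. Then $\nabla W(\xi_t)=\sigma-t(\xi_t-\xi)$. As $t\searrow0$, the points $\xi_t$ remain bounded and $W(\xi_t)-\sigma\cdot\xi_t\to-W^*(\sigma)$. Since $W^*$ is continuous, $\mathcal E(\xi_t)\to0$.

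For small $t$, the point $Y=(\xi_t,\nabla W(\xi_t))$ therefore lies in $K$. As $Y\ne P$, we have $\xi_t\ne\xi$. Hence $Q(P-Y)=-t|\xi_t-\xi|^2<0$. □

A segment $[Z,Z']$ is *null* if $Q(Z-Z')=0$. A function is *null-convex* if it is convex on all null segments. A set is null-convex if it contains every null segment whose endpoints it contains. Each function $Q(\cdot-Y)$ is affine on null segments.

*Laminates* are the probability measures generated by two rules. Dirac measures are laminates. If $\mu_1,\mu_2$ are laminates whose barycenters are the ends of a null segment, then $t\mu_1+(1-t)\mu_2$ is a laminate for $t\in[0,1]$. By induction, Jensen's inequality holds for laminates and null-convex functions.

The function $\gamma(Z):=W^{**}(\xi)+W^*(\sigma)-Q(Z)$ is null-convex and at most $1$ on $K$. Define
$$\rho:=\min\{\operatorname{dist}(\cdot,K),1\}+(\gamma-1)_+,\qquad \varphi(P):=\inf\Big\{\int\rho\,d\mu:\ \mu\text{ a laminate with barycenter }P\Big\}.$$
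Then $\varphi$ is null-convex and $(\gamma-1)_+\le\varphi\le\rho$. Coordinate directions are null, so $\varphi$ is finite and separately convex, and therefore continuous. The *hull*
$$H:=\{Z:\ \varphi(Z)=0\}$$
is thus closed and null-convex, and $K\subset H\subset\{\gamma\le1\}$.

Assumption 2.1(i) gives $W^{**}(\xi)+W^*(\sigma)\ge cN(Z)-C$. With Young's inequality, we obtain
$$Q(Z'-Z)\ge cN(Z')-C\big(1+N(Z)\big)\qquad\text{for } Z'\in H,\ Z\in\mathbb R^{2n}.\tag{2}$$

### 3.2 Laws

**Definition 3.1 (law)** A law is a set $M\subset H$ that is monotone, i.e., $Q(Z-Z')\ge0$ for $Z,Z'\in M$, and that meets the subspace $\{\xi+\sigma=a\}$ for every $a\in\mathbb R^n$.

By Minty's theorem [14], the laws are the maximal monotone graphs contained in $H$. In the coordinates $a=\xi+\sigma$ and $d=\xi-\sigma$, we have $4Q=|a|^2-|d|^2$. A law is therefore the graph of a nonexpansive map $a\mapsto d(a)$ defined on $\mathbb R^n$.

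The set $M_0:=\operatorname{gph}\partial W^{**}$ is a law. Indeed, if $(\xi,\sigma)\in M_0$, then $\xi\in\partial W^*(\sigma)$ is a convex combination of minimizers $\xi_i$ of $\xi'\mapsto W(\xi')-\sigma\cdot\xi'$. The points $(\xi_i,\sigma)$ belong to $K$, and segments with constant $\sigma$ are null. So $(\xi,\sigma)\in H$.

**Lemma 3.2 (cone construction)** *For every law $M$ and every $Z\in H$, there is a law $M*Z$ that contains $Z$ and has the following property. Each of its points either belongs to $M$ or lies on a null segment from $Z$ to a point of $M$. For fixed $M$, the nonexpansive map representing $M*Z$ is a Borel function of $(Z,a)$.*

*Proof.* If $Z\in M$, set $M*Z=M$. Otherwise, let $(a_0,d_0)$ be the coordinates of $Z$. For a unit vector $e$, consider
$$t\mapsto|d(a_0+te)-d_0|-t,\qquad t\ge0 .$$
This function is continuous and nonincreasing. It is positive at $0$ and, by (2), negative for large $t$. Let $t(e)$ be its first zero, and let $Y_e$ be the point of $M$ over $a_0+t(e)e$. The segment $[Z,Y_e]$ is null, so it lies in $H$.

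For every $e$, replace the points of $M$ over $a_0+te$, $0\le t<t(e)$, by the corresponding points of $[Z,Y_e]$. The result $M*Z$ is a graph over $\mathbb R^n$. The dependence is Borel because $t(e)\le s$ is a closed condition on $(Z,e)$.

It remains to check monotonicity. The removed points are exactly those with $Q(\cdot-Z)<0$. Hence the set $L$ consisting of $Z$ and the retained points is monotone. Every point of $M*Z$ lies on a null segment with ends in $L$, and $Q(\cdot-X)$ is affine on such segments. Consequently, $Q(X'-X)\ge0$ for $X\in L$ and $X'\in M*Z$. The same argument with $X'$ fixed extends this to all $X\in M*Z$. □

We call a closed ball $B\subset\mathbb R^{2n}$ *admissible* if $B\cap K=\emptyset$ and there is $Y\in K$ with $Q(\cdot-Y)<0$ on $B$. For each admissible ball, fix such a $Y$ and set $M_B:=M_0*Y$. Also fix a Lipschitz function $\chi_B\ge0$ that is positive exactly on the open concentric ball of half the radius. By Lemma 3.1, countably many of the sets $\{\chi_B>0\}$ cover the complement of $K$.

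**Lemma 3.3 (persistence of oscillations)** *For every admissible ball $B$, there is a compactly supported Lipschitz map $h_B:\mathbb R^{2n}\to\mathbb R^{2n}$ such that*
$$\chi_B(Z')\le h_B(Z')\cdot(Z'-Z)\qquad\text{for all } Z\in H\setminus\operatorname{int}B,\ Z'\in M_B*Z.\tag{3}$$

*Proof.* Let $2r$ be the radius of $B$, and put $q:=Q(\cdot-Y)$ and $b:=\min_B(-q)>0$. Since $Y\in M_B$, we have $q\ge0$ on $M_B$.

Let $Z,Z'$ be as in (3), with $\chi_B(Z')>0$. Then $q(Z')\le-b$, so $Z'\notin M_B$. Hence $Z'$ lies on a null segment $[Z,Y']$ with $Y'\in M_B$. Since $Q(Y'-Z')=0$ and $Z'\in B$, (2) gives $|Y'-Z'|\le R$, where $R$ depends only on $B$.

The function $q$ is affine on the segment, with slope at least $b/R$ in the direction of $Y'$. As $|Z'-Z|\ge r$, we obtain $\nabla q(Z')\cdot(Z'-Z)\ge br/R$. Thus (3) holds with $h_B:=\frac R{br}\chi_B\nabla q$. When $\chi_B(Z')=0$, both sides of (3) vanish. □

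We will apply (3) to fields whose difference $Z'-Z$ is weakly small. It then shows that $Z'$ must oscillate if it takes values in $\{\chi_B>0\}$ to an appreciable extent.

### 3.3 Oscillations

A *bump* on an open cube is a pair $(\nabla w,\tau)$, where $w$ and $\tau$ are smooth and compactly supported in the cube and $\operatorname{div}\tau=0$. Every bump has mean zero.

**Lemma 3.4 (leaving a ball)** *Let $B$ be admissible, let $Z:\Omega\to H$ be integrable, and let $\eta,h>0$. There is a finite sum $\Phi$ of bumps, on disjoint cubes in $\Omega$ of diameter less than $h$, such that*
$$|\Phi|\le\operatorname{diam}B+1,\qquad\|\operatorname{dist}(Z+\Phi,\,H\setminus\operatorname{int}B)\|_p<\eta .$$

*Proof.* We may assume that $H\cap B\neq\emptyset$.

*Step 1: stopping a laminate.* Let $\psi$ equal $\rho$ in $\operatorname{int}B$ and $\varphi$ on $\partial B$. We claim that for every laminate $\mu$ with barycenter $P\in B$, there is a laminate $\mu'$ supported in $B$, with the same barycenter, such that $\int\psi\,d\mu'\le\int\rho\,d\mu$.

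For Dirac measures, this follows from $\varphi\le\rho$. Arguing by induction, let $\mu=t\mu_1+(1-t)\mu_2$, with barycenters $P_1,P_2$. The case $P_1=P_2$ is immediate. Otherwise, let $l$ be the affine function on $[P_1,P_2]$ with $l(P_i)=\int\rho\,d\mu_i$. Null-convexity gives $\varphi\le l$ on this segment.

Let $P_i'$ be the last point of $B$ on the way from $P$ to $P_i$. There is a laminate $\mu_i'$ in $B$ with barycenter $P_i'$ and $\int\psi\,d\mu_i'\le l(P_i')$. If $P_i'=P_i$, this is the induction hypothesis. If not, then $P_i'\in\partial B$ and the Dirac measure works. The convex combination of $\mu_1'$ and $\mu_2'$ with barycenter $P$ proves the claim.

Now let $P\in H\cap B$ and $\alpha>0$. Then $\int\psi\,d\mu'$ can be made arbitrarily small. Outside the $\alpha$-neighborhood of $H\cap\partial B$, the function $\psi$ has a positive lower bound on $B$. So $P$ is the barycenter of a laminate in $B$ that gives this neighborhood mass greater than $1-\alpha$. In particular, $H\cap\partial B\ne\emptyset$.

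*Step 2: realizing a laminate.* Let $P=tP_1+(1-t)P_2$, where $P_1-P_2=(\xi,\sigma)$ and $\xi\cdot\sigma=0$. Since $n\ge2$, there is a unit vector $e$ with $\xi=se$ for some $s\in\mathbb R$ and $\sigma\cdot e=0$.

Choose a smooth periodic function $\omega$ with $-t\le\omega'\le1-t$, such that $\omega'$ equals $1-t$ and $-t$ on intervals occupying fractions of the period close to $t$ and $1-t$. Let $0\le\beta\le1$ be a cutoff function equal to $1$ on most of the unit cube. Set
$$y=k^{-1}\beta(x)\,\omega(ke\cdot x),\qquad w=sy,\qquad\tau=(e\cdot\nabla y)\sigma-(\sigma\cdot\nabla y)e .$$
Then $(\nabla w,\tau)$ is a bump. It equals $\beta\,\omega'(ke\cdot x)(\xi,\sigma)+O(1/k)$, with no error in the interior of $\{\beta=1\}$. Thus $P+(\nabla w,\tau)$ equals $P_1$ and $P_2$ on open sets of measure close to $t$ and $1-t$.

Repeating the construction in these open sets realizes any laminate up to sets of arbitrarily small measure. By Step 1, each $P\in H\cap B$ therefore has a bump $\Phi_P$ on the unit cube with two properties. First, $|\Phi_P|\le\operatorname{diam}B+1$. Second, $P+\Phi_P$ is within $\alpha$ of $H\cap\partial B$ outside a set of measure $2\alpha$.

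*Step 3: covering.* Take a grid of cubes of diameter less than $h$. Choose it so fine that, outside a set of measure $\alpha$, each $x\in\Omega$ lies in a grid cube contained in $\Omega$, and $Z(x)$ is within $\alpha$ of its average on that cube. On each grid cube in $\Omega$ whose average is within $\alpha$ of some $P\in H\cap B$, insert a rescaled copy of $\Phi_P$. Insert nothing elsewhere.

Outside a set of measure $\alpha+2\alpha|\Omega|$, the distance from $Z+\Phi$ to $H\setminus\operatorname{int}B$ is at most $3\alpha$. Everywhere, it is at most $2\operatorname{diam}B+1$. The conclusion follows for small $\alpha$. □

## 4 Approximations and Continuous Selections

### 4.1 Monotone Approximating Problems

Let $\mathcal Z:=L^p(\Omega;\mathbb R^n)\times L^{p'}(\Omega;\mathbb R^n)$ and $\mathcal Y:=L^2(\Omega)\times\ell^2$. Fix a compact injective linear map $\Lambda:L^{p'}(\Omega;\mathbb R^n)\to\ell^2$ with $\|\Lambda\|\le1$. Such maps exist with arbitrarily small norm: take $\Lambda\sigma=t\,(2^{-j}\int\sigma\cdot e_j)_{j\ge1}$, where $\{e_j\}$ is dense in the unit ball of $L^p$.

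For a parameter $\pi=(v,\zeta)\in\mathcal Y$, we consider the equations
$$\xi-\nabla u+\Lambda^*(\Lambda\sigma-\zeta)=0,\qquad-\operatorname{div}\sigma+g(u)+\lambda(u-v)=0.\tag{4}$$
The added terms are proximal terms for $\sigma$ and $u$. They vanish when $\pi=(u,\Lambda\sigma)$.

A pair $(u,Z)\in U\times\mathcal Z$ is an *$\eta$-solution at $\pi$* if $Z\in H$ a.e. and both left-hand sides in (4) have norm at most $\eta$, measured by $\|\cdot\|_p$ and $\|\cdot\|_*$, respectively.

**Definition 4.1 (law fields, continuous families)** A law field assigns a law $M(x)$ to each $x\in\Omega$ in such a way that the representing map $d(x,a)$ is measurable in $x$. A family of law fields $\{M_\pi\}$ is continuous if the measure of $\{x: M_{\pi'}(x)\ne M_\pi(x)\}$ tends to zero as $\pi'\to\pi$.

We write $Z\in M$ when $Z(x)\in M(x)$ a.e.

**Lemma 4.1 (bounds and stability)** *For every bounded set of parameters, there is a constant $\kappa$, independent of $\Lambda$, such that all $1$-solutions satisfy $\|\nabla u\|_p,\|\xi\|_p,\|\sigma\|_{p'}\le\kappa$. If $\eta\le1$, and $(u,Z)$ and $(u',Z')$ are $\eta$-solutions at the same parameter with $Z$ and $Z'$ in the same law field, then*
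$$\|u-u'\|_2^2+\|\Lambda(\sigma-\sigma')\|^2\le8\kappa\eta.\tag{5}$$

*Proof.* The function $s\mapsto g(x,s)+\lambda s$ is strongly monotone with modulus $1$. Test the second residual with $u-u_b$, and use the first to express $\nabla u$. Since $\langle\Lambda\sigma,\Lambda\sigma-\zeta\rangle\ge-\|\zeta\|^2/4$, we obtain
$$\int Q(Z)\le C(1+\|\sigma\|_{p'}+\|\nabla u\|_p),\qquad\|\nabla u\|_p\le\|\xi\|_p+\|\sigma\|_{p'}+C .$$
By (2), $Q\ge cN-C$ on $H$, and the bounds follow.

Next, test the difference of the second residuals with $u-u'$. This gives
$$\|u-u'\|_2^2+\|\Lambda(\sigma-\sigma')\|^2+\int Q(Z-Z')\le8\kappa\eta .$$
The integral is nonnegative by monotonicity. □

We also need a regularized version of (4). For $\delta\in[0,1]$, consider
$$\begin{aligned}&Z\in M,\qquad \xi-\nabla u+\Lambda^*(\Lambda\sigma-\zeta)+\delta|\sigma|^{p'-2}\sigma=0,\\&-\operatorname{div}\big(\sigma+\delta|\nabla u|^{p-2}\nabla u\big)+g(u)+\lambda(u-v)=0.\end{aligned}\tag{6}$$

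**Lemma 4.2 (solvability and continuity)** *For every law field $M$, problem (6) has a unique solution in $U\times\mathcal Z$. It is a $C\delta$-solution, with $C$ uniform on bounded sets of parameters. For a continuous family $\{M_\pi\}$, the map $\pi\mapsto(u,\Lambda\sigma)$ is continuous into $\mathcal Y$. If $\delta>0$, the map $\pi\mapsto Z$ is also norm-continuous into $\mathcal Z$.*

*Proof.* The set of fields $Z\in\mathcal Z$ with $Z\in M$ is a maximal monotone graph. Indeed, let $Z_0\in\mathcal Z$ be monotonically related to it. Let $Z(x)\in M(x)$ be the point with $\xi+\sigma=\xi_0+\sigma_0$. Then $Q(Z-Z_0)=-|\xi-\xi_0|^2$, so $Z\in\mathcal Z$ by (2). It follows that $Z=Z_0$.

We use two standard facts about reflexive spaces [20, Chapter 32]. A maximal monotone operator remains so after the addition of an everywhere defined continuous monotone map. It is surjective if its inverse is bounded on bounded sets. Thus
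$$A(\sigma):=M^{-1}(\sigma)+\Lambda^*(\Lambda\sigma-\zeta)+\delta|\sigma|^{p'-2}\sigma$$
is maximal monotone. It is coercive by (2), so $A^{-1}$ is everywhere defined. Consequently, $u\mapsto-\operatorname{div}A^{-1}(\nabla u)$ is maximal monotone on $U$. It remains so after we add the other terms of the last equation in (6).

The a priori estimate in Lemma 4.1 remains valid with the $\delta$-terms and with any bounded right-hand side, uniformly in $\delta$. This gives existence and the bound $C\delta$ on the residuals. Injectivity of $\Lambda$ has not been used so far.

Let $(u,Z)$ and $(u',Z')$ solve (6) for $(\pi,M_\pi)$ and $(\pi',M_{\pi'})$. Testing the difference and using (2), we obtain
$$\|u-u'\|_2^2+\|\Lambda(\sigma-\sigma')\|^2+\delta J\le C\|\pi-\pi'\|+C\int_{\{M_{\pi'}\ne M_\pi\}}\big(1+N(Z)\big),$$
where
$$J=\int\big(|\sigma|^{p'-2}\sigma-|\sigma'|^{p'-2}\sigma'\big)\cdot(\sigma-\sigma')+\int\big(|\nabla u|^{p-2}\nabla u-|\nabla u'|^{p-2}\nabla u'\big)\cdot\nabla(u-u')\ge0 .$$
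The right-hand side of the estimate tends to zero as $\pi'\to\pi$. This proves uniqueness and continuity into $\mathcal Y$. If $\delta>0$, then $J\to0$. By uniform convexity, $\sigma'\to\sigma$ and $\nabla u'\to\nabla u$ in norm, and hence $\xi'\to\xi$. □

We call the solution map $\pi\mapsto(u,\sigma)$ of a continuous family, with $\delta=0$, its *section*. Let $(u^0_\pi,\sigma^0_\pi)$ denote the section of the constant family $M_0$.

### 4.2 Selection of Exact Solutions

**Theorem 4.1 (continuous selection)** *Let $\Pi\subset\mathcal Y$ be nonempty and compact, let $\kappa$ be as in Lemma 4.1 for a bounded set containing $\Pi$, and let $\alpha>0$. There are solutions $(u_\pi,Z_\pi)\in U\times\mathcal Z$ of (4), $\pi\in\Pi$, with the following properties.*

(i) *For every $\pi\in\Pi$, we have $Z_\pi\in K$ a.e. and $\|\nabla u_\pi\|_p,\|\sigma_\pi\|_{p'}\le\kappa$.*

(ii) *The map $\pi\mapsto(u_\pi,\Lambda\sigma_\pi)$ is continuous into $\mathcal Y$ and uniformly within $\alpha$ of $\pi\mapsto(u_\pi^0,\Lambda\sigma_\pi^0)$.*

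*Proof.* Let $\mathcal B$ be the set of pairs $(u,\sigma)$ with $u\in U$ and $\|\nabla u\|_p,\|\sigma\|_{p'}\le\kappa$. The distance $\|(u-u',\Lambda(\sigma-\sigma'))\|_{\mathcal Y}$ metrizes its weak topology and makes it compact. Let $\mathcal X$ be the closure of the set of all sections in $C(\Pi;\mathcal B)$. This is a nonempty complete metric space.

For an element of $\mathcal X$, define $\xi_\pi$ by the first equation in (4). The second equation is preserved under limits, so it holds as well. We show that a residual subset of $\mathcal X$ satisfies (i). The theorem then follows from Baire's theorem.

Let $A_\ell$ be the operator that averages over the intersections of $\Omega$ with dyadic cubes of side $2^{-\ell}$. For an admissible ball $B$, put
$$\Theta_{B,\ell}(Z):=\int_\Omega\chi_B(A_\ell Z)\,dx-C_B\|Z-A_\ell Z\|_1^{1/p}.$$
The constant $C_B$ is fixed in Step 4 and does not depend on $\ell$. Since $A_\ell$ has finite rank, $\Theta_{B,\ell}$ is weakly upper semicontinuous. As $\Pi$ is compact, the sets
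$$\mathcal O_{B,\ell,j}:=\{(u,\sigma)\in\mathcal X:\ \Theta_{B,\ell}(Z_\pi)<1/j\text{ for all }\pi\in\Pi\}$$
are open.

Suppose that an element belongs to all these sets, with $B$ ranging over the countable family from Section 3.2. Then $\Theta_{B,\ell}(Z_\pi)\le0$. Letting $\ell\to\infty$ for fixed $\pi$ gives $\int\chi_B(Z_\pi)=0$. Hence $Z_\pi\in K$ a.e.

It remains to prove that each $\mathcal O_{B,\ell,j}$ is dense. Fix $B$, $\ell$, $j$, and a continuous family $\{M_\pi\}$. We approximate its section by a construction that depends on a small number $\eta>0$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $\pi\in\Pi$.

*Step 1: regularization.* Let $(\hat u_\pi,\hat Z_\pi)$ solve (6) for $M_\pi$ with $\delta=\eta$. It is an $o(1)$-solution. By (5), $(\hat u_\pi,\hat\sigma_\pi)$ is within $o(1)$ of the given section in $\mathcal B$.

The map $\pi\mapsto\hat Z_\pi$ is norm-continuous. So there are points $\pi_1,\dots,\pi_m$ and a continuous partition of unity $\beta_1,\dots,\beta_m$ on $\Pi$ such that $\int N(\hat Z_\pi-\hat Z_{\pi_i})<\eta$ whenever $\beta_i(\pi)>0$.

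*Step 2: partition of the domain.* Put $s_i=\beta_1+\dots+\beta_i$ and $s_0=0$. Let $\Omega_i(\pi)$ consist of those $x\in\Omega$ for which the fractional part of $kx_1$ lies in $[s_{i-1}(\pi),s_i(\pi)[$.

As $k\to\infty$, we have $\int_{\Omega_i(\pi)}y\to\beta_i(\pi)\int_\Omega y$, uniformly in $\pi$ and uniformly for $y$ in compact subsets of $L^1(\Omega)$. The functions $N(\hat Z_\pi-\hat Z_{\pi_i})$ form such a subset. We can therefore fix $k$ so that
$$\sum_i\int_{\Omega_i(\pi)}N(\hat Z_\pi-\hat Z_{\pi_i})<2\eta\quad\text{for all }\pi\in\Pi.\tag{7}$$
The number of hyperplanes bounding the slabs is bounded independently of $\pi$. Choose $h\le\eta$ so that, for every $\pi$, the points of $\Omega$ within distance $h$ of these hyperplanes have measure less than $\eta$.

*Step 3: oscillations.* Apply Lemma 3.4 to each $\hat Z_{\pi_i}$, and take a measurable nearest-point selection. This gives sums of bumps $\Phi^i$, on cubes of diameter less than $h$, and fields $Z^i$ with values in $H\setminus\operatorname{int}B$, such that
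$$\|Z^i-\hat Z_{\pi_i}-\Phi^i\|_p<\eta/m .$$
Define $\tilde Z_\pi:=Z^i$ on $\Omega_i(\pi)$. Let $\Phi_\pi=(\nabla w_\pi,\tau_\pi)$ be the sum, over $i$, of those bumps of $\Phi^i$ whose cubes lie in $\Omega_i(\pi)$.

The bumps are uniformly bounded, and $\Phi_\pi$ agrees with $\sum_i1_{\Omega_i(\pi)}\Phi^i$ outside a set of measure $\eta$. Together with (7), this yields
$$\tilde Z_\pi-\hat Z_\pi-\Phi_\pi=o(1)\quad\text{in }\mathcal Z .$$
Each bump has mean zero on a cube of diameter less than $\eta$. Hence $\tau_\pi$ tends weakly to zero, $\Lambda\tau_\pi=o(1)$, and $\|w_\pi\|_\infty=o(1)$. The functions $\hat u_\pi$ stay in a compact subset of $L^p$, so $g(\hat u_\pi+w_\pi)-g(\hat u_\pi)=o(1)$ in $L^{p'}$.

Set $\tilde u_\pi:=\hat u_\pi+w_\pi$. Since $\operatorname{div}\tau_\pi=0$, the pair $(\tilde u_\pi,\tilde Z_\pi)$ is an $o(1)$-solution at $\pi$. Moreover, $(\tilde u_\pi,\tilde\sigma_\pi)$ is within $o(1)$ of the given section.

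*Step 4: exact correction.* Set $M'_\pi(x):=M_B*\tilde Z_\pi(x)$. This is a continuous family of law fields, because the sets $\Omega_i(\pi)$ vary continuously in measure. Let $(u'_\pi,Z'_\pi)$ be the corresponding solution of (6) with $\delta=0$.

Both $Z'_\pi$ and $\tilde Z_\pi$ lie in $M'_\pi$. By (5), $(u'_\pi,\sigma'_\pi)$ is within $o(1)$ of $(\tilde u_\pi,\tilde\sigma_\pi)$, and hence of the given section. The first equation in (4) then shows that $Z'_\pi-\tilde Z_\pi$ tends weakly to zero. In particular, $A_\ell(Z'_\pi-\tilde Z_\pi)=o(1)$.

We now drop the subscript $\pi$ and integrate (3):
$$\int\chi_B(Z')\le\int\big(h_B(Z')-h_B(A_\ell Z')\big)\cdot(Z'-\tilde Z)+\int h_B(A_\ell Z')\cdot A_\ell(Z'-\tilde Z).$$
The last integral is $o(1)$. Since $h_B$ is bounded and Lipschitz continuous,
$$\|h_B(Z')-h_B(A_\ell Z')\|_p\le C\|Z'-A_\ell Z'\|_1^{1/p},$$
and the same estimate holds for $\chi_B$. Since $p'\le p$, Lemma 4.1 gives $\|Z'-\tilde Z\|_{p'}\le C\kappa$. By Hölder's inequality,
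$$\int\chi_B(A_\ell Z')\le C_B\|Z'-A_\ell Z'\|_1^{1/p}+o(1),$$
where $C_B$ depends only on $\chi_B$, $h_B$, $\kappa$, $p$, and $|\Omega|$. For small $\eta$, the new section thus belongs to $\mathcal O_{B,\ell,j}$. This proves density. □

## 5 Main Theorem and Applications

Continuity in Theorem 4.1 allows us to remove the proximal terms by a fixed point argument.

**Theorem 5.1 (existence and location of stationary points)** *Suppose that $n\ge2$, $p\ge 2$, and Assumption 2.1 holds. Let $O\subset L^2(\Omega)$ be essential. Then*
$$\mathcal S_\varepsilon\cap O\ne\emptyset\quad\text{for every }\varepsilon>0 .$$
*Moreover, if $u^\nu\in\mathcal S_{\varepsilon^\nu}\cap O$ and $\varepsilon^\nu\to0$, then a subsequence converges, weakly in $W^{1,p}$ and strongly in $L^p$, to a relaxed stationary point $\bar u\in O$. Along this subsequence, $f(u^\nu)\to\bar f(\bar u)$.*

*Proof.* The second part follows from Proposition 2.1, since $\partial O$ contains no relaxed stationary point. For the first part, we may assume that $\varepsilon\le1$.

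Let $D$ be the product of $O$ with the open unit ball of $\ell^2$, and let $F_0(v,\zeta):=(T(v),0)$. This map is compact, and $\deg(I-F_0,D,0)=\deg(I-T,O,0)\ne0$. It has no fixed point on $\partial D$, so
$$d:=\inf_{\pi\in\partial D}\|\pi-F_0(\pi)\|>0 .$$
Let $\kappa$ be the constant of Lemma 4.1 for $\operatorname{cl}D$.

Apply the existence part of Lemma 4.2 with $\Lambda=0$, $\delta=0$, and $M=M_0$. The resulting $u$ satisfies the optimality condition of the convex problem defining $T(v)$, so $u=T(v)$. For a general $\Lambda$, the same pair is a $C\|\Lambda\|$-solution at $(v,\zeta)\in\operatorname{cl}D$. By (5), we can therefore fix an injective $\Lambda$ of so small a norm that
$$\|(u^0_\pi,\Lambda\sigma^0_\pi)-F_0(\pi)\|\le d/4\quad\text{for all }\pi\in\operatorname{cl}D .$$

The set $\Sigma:=\{(u,\Lambda\sigma):\ u\in U,\ \|\nabla u\|_p,\|\sigma\|_{p'}\le\kappa\}$ is compact and convex in $\mathcal Y$, and it contains $F_0(\operatorname{cl}D)$. Put
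$$\Pi:=(\Sigma+\Sigma-\Sigma)\cap\operatorname{cl}D .$$
This set is compact. It is nonempty because it contains a fixed point of $F_0$.

Apply Theorem 4.1 with $\alpha=d/4$. The map $R(\pi):=(u_\pi,\Lambda\sigma_\pi)-F_0(\pi)$ is continuous on $\Pi$, with values in the compact convex set $\{y\in\Sigma-\Sigma:\ \|y\|\le d/2\}$. By Dugundji's extension theorem, it extends continuously to $\operatorname{cl}D$ with values in the same set.

Homotopy invariance of the degree now gives a fixed point $\pi=(v,\zeta)\in D$ of $F_0+R$. This point lies in $\Sigma+\Sigma-\Sigma$, and hence in $\Pi$. Consequently, $v=u_\pi$ and $\zeta=\Lambda\sigma_\pi$, and (4) reduces to
$$\xi_\pi=\nabla u_\pi,\qquad-\operatorname{div}\sigma_\pi+g(u_\pi)=0 .$$
Since $Z_\pi\in K$, we have $\sigma_\pi=\nabla W(\nabla u_\pi)$ and $\mathcal E(\nabla u_\pi)\le\varepsilon$ a.e. Thus $u_\pi\in\mathcal S_\varepsilon\cap O$. □

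The following corollaries retain the standing assumptions of Theorem 5.1 on $n$, $p$, $W$, and $G$.

**Corollary 5.1 (minimizing sequences of stationary points)** *If $G(x,\cdot)$ is convex, then $\mathcal S_\varepsilon\ne\emptyset$ for every $\varepsilon>0$, and $f\le\inf_Uf+\varepsilon|\Omega|$ on $\mathcal S_\varepsilon$. In particular,*
$$\inf\{f(u):\ u\in U,\ \theta(u)=0\}=\inf\nolimits_Uf=\min\nolimits_U\bar f .$$

*Proof.* The function $\bar f$ is convex and coercive. Its relaxed stationary points are its minimizers, and they form a nonempty bounded set. Let $O$ be an open ball that is centered at one of them and contains all of them. The proximal map $T$ is nonexpansive, so it maps $\operatorname{cl}O$ into itself. Hence $\deg(I-T,O,0)=1$, and Theorem 5.1 applies.

By (1) and the convexity of $G(x,\cdot)$, every $u\in\mathcal S_\varepsilon$ satisfies $f(u)\le\min_U\bar f+\varepsilon|\Omega|$. Since $\bar f\le f$, the conclusions follow. □

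For convex $G(x,\cdot)$, the infimum is thus either attained or is the limit of a strictly decreasing sequence of stationary values. Example 2.1 shows that the tolerance $\varepsilon$ in Theorem 5.1 cannot be set to zero.

**Corollary 5.2 (nonconvex lower-order terms)** *In the following statements, isolation, boundedness, and local minimality refer to the $L^2$-norm.*

(i) *Let $\bar u$ be an isolated relaxed stationary point that is a local minimizer of $\bar f$. Then there are $u^\nu\in\mathcal S_{1/\nu}$ with $u^\nu\to\bar u$ in $L^p$ and $f(u^\nu)\to\bar f(\bar u)$. If $\bar u$ is a global minimizer of $\bar f$, then $\{u^\nu\}$ is a minimizing sequence for $f$.*

(ii) *Suppose that there are two distinct points as in (i), that the relaxed stationary points form a bounded set, and that $\bar f(u)\to\infty$ as $\|u\|_2\to\infty$. Then a third relaxed stationary point is also an $L^p$-limit of exact stationary points, with convergence of the values.*

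*Proof.* The envelope $e(v):=\min_{u\in U}\{\bar f(u)+\frac\lambda2\|u-v\|_2^2\}$ is continuously differentiable on $L^2(\Omega)$, with $\nabla e=\lambda(I-T)$. We use two results of Amann [1] on $C^1$ functions on a Hilbert space whose gradient is the identity minus a compact map:

- An isolated critical point that is a local minimizer has index $1$.
- If the function is coercive and its critical set is bounded, its gradient has degree $1$ on large balls.

In (i), we have $e(v)\ge\bar f(T(v))\ge\bar f(\bar u)=e(\bar u)$ for $v$ near $\bar u$. Hence a small ball around $\bar u$ is essential and contains no other relaxed stationary point. Theorem 5.1 gives the sequence. The last assertion follows from $\bar f\le f$.

In (ii), $\bar f$ is bounded below and $e$ is coercive. Remove small closed balls around the two given points from a large open ball. The remaining set has degree $-1$, and Theorem 5.1 applies to it. □

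Because the bound on the excess holds pointwise, it can also yield local optimality. We say that $W$ has *nondegenerate wells* if there are $\varepsilon_0,r>0$ such that $W$ is strictly convex on every open ball of radius $r$ centered in $\{\mathcal E\le\varepsilon_0\}$.

**Corollary 5.3 (existence of weak local minimizers)** *Suppose that $G(x,\cdot)$ is convex and that $W$ has nondegenerate wells. Then there is a minimizing sequence $\{u^\nu\}\subset U$ such that*
$$f(y)>f(u^\nu)\quad\text{for all } y\in U\text{ with }0<\|\nabla(y-u^\nu)\|_\infty<r .$$

*Proof.* By Corollary 5.1, there is a minimizing sequence in $\mathcal S_{\varepsilon_0}$. For $y$ as stated,
$$W(\nabla y)\ge W(\nabla u^\nu)+\nabla W(\nabla u^\nu)\cdot\nabla(y-u^\nu)\quad\text{a.e.},$$
with strict inequality on a set of positive measure. Add the gradient inequality for $G(x,\cdot)$, integrate, and use $\theta(u^\nu)=0$. □

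**Example 5.1 (two wells)** In Example 2.1, we have $\mathcal E(\xi)\ge W_1(\xi_1)$ when $|\xi_1|\le1$. For small $\varepsilon_0$, the set $\{\mathcal E\le\varepsilon_0\}$ therefore lies in $\{|\xi_1|\ge3/4\}$. So the wells are nondegenerate, with $r=1/4$. For every $a\in L^2(\Omega)$ and all boundary data, the infimum is approached by strict weak local minimizers, even when no global minimizer exists.

**Example 5.2 (Galerkin approximations)** Let $W$ and $G$ satisfy Assumption 2.1, with $G(x,\cdot)$ strictly convex. Let $X^\nu$ be increasing finite-dimensional subspaces whose union is dense in $W_0^{1,p}(\Omega)$, and let $y^\nu$ minimize $f$ over $u_b+X^\nu$. Then $f(y^\nu)\to\inf_Uf$.

If this infimum is not attained, $\{y^\nu\}$ has no cluster point in $W^{1,p}$, so [17, Theorem 3.3] gives no information about it. However, $\{y^\nu\}$ and any sequence $u^\nu\in\mathcal S_{1/\nu}$ from Corollary 5.1 are both minimizing sequences for $\bar f$, which has a unique minimizer. Therefore
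$$\theta(u^\nu)=0,\qquad\|y^\nu-u^\nu\|_p\to0,\qquad f(y^\nu)-f(u^\nu)\to0 .$$
The Galerkin minimizers thus approach exact stationary points, both in $L^p$ and in value.

## 6 Conclusions

For scalar variational integrals in two or more variables that satisfy Assumption 2.1, every essential set of the relaxed problem contains exact stationary points of the original problem, with values close to relaxed stationary values. No convexity of $W$ is required. When the lower-order term is convex, restricting attention to the zeros of the optimality function leaves the infimum unchanged.

The proof uses Baire's theorem and degree theory, and it does not give an implementable algorithm. We also do not know whether the infimum is always approached by stationary points when $G(x,\cdot)$ is nonconvex and no relaxed minimizer is isolated.
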